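# THE GROWTH THRESHOLD FOR RECOVERING THE GENERATOR OF A SEMIGROUP OF CONVEX BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Rockafellar asked to what extent a convex bifunction $F$ is determined by the semigroup $E^{(\tau)}$ that it generates. We study the question when small times are not available. Let $F$ have the graph function $\frac12|v|^2+f(x)$, where $f$ is $C^3$ and superlinear with positive definite Hessian. In dimension one there is an exact alternative. If $\int f^{-1/2}$ diverges at both ends of the line, each single $E^{(\tau)}$ determines $F$ among all closed convex bifunctions. Otherwise, for every $\tau>0$, an infinite-dimensional family of regular generators shares all the $E^{(\sigma)}$ with $\sigma\ge\tau$. In any dimension, the first conclusion holds if $f=O(|x|^2\log^2|x|)$ and the Hessian of $f$ at its minimum has simple eigenvalues. The second holds if $f$ grows at least like $|x|^2\log^\alpha|x|$ with $\alpha>2$.

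## 1. Introduction.

A convex bifunction $F$ from $\mathbb R^n$ to $\mathbb R^n$ is specified by its graph function, an extended-real-valued convex function $L(x,v)=(Fx)(v)$. We also write $F(x,v)$ for this value. The set $\operatorname{dom}F$ is the projection of $\operatorname{dom}L$ on the first factor, and $\operatorname{cl}F$ denotes the lower semicontinuous hull. Products and polars are given by
$$(F_2F_1)(a,b)=\inf_y\{F_1(a,y)+F_2(y,b)\},\qquad F^\#(c,d)=\sup_{a,b}\{b\cdot d-a\cdot c-F(a,b)\}.$$
The dual bifunction $G$ has the graph function $M(p,w)=L^*(w,p)$. Other terminology is that of [8].

Rockafellar [10] showed that the bifunctions
$$E_F^{(\tau)}(a,b)=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(0)=a,\ x(\tau)=b\Big\},\qquad \tau>0,$$
where the arcs are absolutely continuous, are convex and form a semigroup. It generalizes the group $e^{\tau A}$ of a linear transformation. For $F$ in his *regular* class, he proved that

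(1.1) $\quad E_F^{(\tau)}$ and $E_G^{(\tau)}$ are polar to each other.

This class includes every $L$ which is finite and cofinite (superlinear). It also includes $L=f(x)+g(v)$ with $f$ finite and $g$ cofinite. We shall need one more fact ([10, Theorem 2], [8, Theorem 38.5]): if $F_1,F_2$ are proper convex and $\operatorname{dom}F_2=\mathbb R^n$, then

(1.2) $\quad (F_2F_1)^\#=F_2^\#F_1^\#$, and the infimum on the right is attained.

It is asked in [10] how far the semigroup determines $F$, and whether $F$ can be found by differentiation. Let us say that a set of times *determines* $F$ if no other closed convex bifunction $F'$ has $E_{F'}^{(\tau)}=E_F^{(\tau)}$ at all those times. In linear algebra, $A$ is determined by $e^{\tau A}$ on any interval of times, while a single time leaves only the ambiguity of the matrix logarithm.

Our aim is to find where this part of the analogy ends. It ends inside the regular class, even for smooth, strongly convex Lagrangians. For
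$$L(x,v)=\tfrac12v^2+x^2+x^4$$
no half-line $[\tau,\infty)$ determines $F$. For $L=\frac12v^2+f(x)$, with $f$ of class $C^3$, superlinear, $f''>0$ and $f=O(x^2\log^2|x|)$, every single time does. The exact boundary in dimension one, and a version for all dimensions, are in Theorem 4. Most of the work goes into Theorem 3. For two classes of smooth Lagrangians, it shows that $E_F^{(\tau)}$ has no more closed convex logarithms than a certain matrix has real logarithms. No smoothness or growth condition is placed on the competing generators.

The closest earlier results are the following. Rockafellar and Wolenski [11] derived the Hamilton–Jacobi equation for these problems under growth conditions. It yields the Hamiltonian when arbitrarily small times are available. Goebel and Rockafellar [1] recovered the *initial cost* from the value function at one time, with $L$ known, provided that Hamiltonian trajectories persist. Persistence is decisive here too, although the unknown is $L$ itself. Yakovenko [12] studies obstructions to the existence of a continuous-time embedding of a discrete Bellman operator.

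Several ideas in our proofs are borrowed. The monotone quantity (2.2) is used in [9]. The rigidity of a pair of invariant Lagrangian foliations, and the area of a rectangle of leaves, come from the study of geodesic flows [2], [7]. The principle that a map commuting with a contraction is governed by its behavior at the fixed point is familiar from [4]. The doubling argument in Lemma 5 is the usual one for excluding small subgroups [5].

We begin with small times, where the argument is elementary.

**THEOREM 1.** *Let $F$ be closed, proper and convex, and suppose that $\operatorname{dom}F$ and $\operatorname{dom}G$ have interior points. Then*
$$\Delta_\sigma(x,v)=\sigma^{-1}E_F^{(\sigma)}(x,x+\sigma v)$$
*epi-converges to $L$ as $\sigma\downarrow0$. If $F'$ is closed, proper and convex and $\operatorname{cl}E_{F'}^{(\sigma)}=\operatorname{cl}E_F^{(\sigma)}$ along a sequence $\sigma\downarrow0$, then $F'=F$.*

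PROOF. Let $(x,v)\in\operatorname{ri}\operatorname{dom}L$. The affine hull of $\operatorname{dom}L$ projects onto $\mathbb R^n$, so it contains the graph of an affine map $k$ with $k(x)=v$. Solve $\dot y=k(y)$, $y(0)=x$. For small $t$, the point $(y,\dot y)$ stays in $\operatorname{ri}\operatorname{dom}L$, where $L$ is continuous. Hence $v_\sigma=(y(\sigma)-x)/\sigma$ tends to $v$, and $\limsup\Delta_\sigma(x,v_\sigma)\le L(x,v)$. The upper epi-limit is lower semicontinuous, so it is at most $L$ everywhere. This part uses only the hypothesis on $\operatorname{dom}F$.

The same construction at $(p,w)\in\operatorname{ri}\operatorname{dom}M$ gives an arc $p(t)$. Integrating Fenchel's inequality, we obtain
$$\Delta_\sigma(x,v)\ge p(\sigma)\cdot v+\frac{p(\sigma)-p}{\sigma}\cdot x-\frac1\sigma\int_0^\sigma M(p(t),\dot p(t))\,dt .$$
The right side tends locally uniformly to $p\cdot v+w\cdot x-M(p,w)$. The supremum of these limits is $L$, which proves epi-convergence.

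Now consider $F'$, with graph function $L'$ and dual $G'$. Every interior point of $\operatorname{dom}F$ lies in $\operatorname{dom}E_F^{(\sigma)}$ for small $\sigma$, and therefore in $\operatorname{cl}\operatorname{dom}F'$. Thus the first paragraph applies to $F'$. Closures do not affect epi-limits, so $L\le L'$. It follows that $\operatorname{dom}G'\supset\operatorname{dom}G$. The second paragraph then applies to $F'$ too, and $L'=L$. ∎

## 2. Trajectories that escape.

We call $F$ *classical* if $L$ is finite, cofinite and of class $C^3$, with positive definite Hessian everywhere. Such a bifunction is regular. A *trajectory* is a solution $z(t)=(x(t),p(t))$ of
$$(\dot p,p)=\nabla L(x,\dot x).\tag{2.1}$$
This is the Hamiltonian system of $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$, and its vector field is $C^2$. The *lifetime* of a trajectory is the length of its maximal interval of existence.

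For two points of phase space, put
$$Q(z,z')=(x'-x)\cdot(p'-p).\tag{2.2}$$
Along two distinct trajectories,
$$\frac{d}{dt}Q=\big(\nabla L(x',\dot x')-\nabla L(x,\dot x)\big)\cdot(x'-x,\ \dot x'-\dot x)>0.\tag{2.3}$$

For a proper convex bifunction $A$, let $\Gamma(A)$ be the relation that links $(a,c)$ to $(b,d)$ when
$$(\operatorname{cl}A)(a,b)+A^\#(c,d)=b\cdot d-a\cdot c.\tag{2.4}$$
Equivalently, $(-c,d)\in\partial(\operatorname{cl}A)(a,b)$. Since subdifferentials are monotone, $Q$ does not decrease under $\Gamma(A)$.

**LEMMA 1.** *If $F$ is classical, then $E_F^{(\sigma)}$ is finite and cofinite. The relation $\Gamma(E_F^{(\sigma)})$ consists of the pairs $(z(0),z(\sigma))$ arising from trajectories on $[0,\sigma]$. The $x$-component of a trajectory is a minimizing arc, and any two points $a,b$ are joined by such an arc.*

PROOF. Both $L$ and $M$ are finite, so $E_F^{(\sigma)}$ and $E_G^{(\sigma)}$ are finite. They are cofinite by (1.1). For arcs $x$ from $a$ to $b$ and $p$ from $c$ to $d$, we have
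$$0\le E_F^{(\sigma)}(a,b)+E_G^{(\sigma)}(c,d)-b\cdot d+a\cdot c\le\int_0^\sigma\big[L(x,\dot x)+M(p,\dot p)-x\cdot\dot p-p\cdot\dot x\big]dt .$$
The second inequality is an equality exactly for minimizing arcs, and these exist by Tonelli's theorem. The integrand is nonnegative, and it vanishes exactly when (2.1) holds. This identifies the relation and shows that trajectories minimize. The last assertion follows because a finite convex function has a subgradient at every point. ∎

**THEOREM 2.** *Let $F$ be classical. Suppose that $\Omega$ is a bounded, nonempty open set of points $(x,v)$ whose trajectories have lifetime at most $\tau$. If $h\in C_c^\infty(\Omega)$ is sufficiently small in the $C^2$ norm, then $L+h$ is the graph function of a classical bifunction $F_h$, and*
$$E_{F_h}^{(\sigma)}=E_F^{(\sigma)}\quad\text{for all }\sigma\ge\tau .$$

PROOF. The Hessian of $L$ is uniformly positive definite on $\Omega$, so $F_h$ is classical for small $h$. Given $a,b$ and $\sigma\ge\tau$, join $a$ to $b$ by a trajectory of $F$ on $[0,\sigma]$. Its lifetime exceeds $\tau$, so $(x,\dot x)$ avoids $\Omega$. It is therefore a trajectory of $F_h$ with the same cost. By Lemma 1 it minimizes in both problems. ∎

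Sets $\Omega$ of this kind will be constructed in section 4.

## 3. The case of persistent trajectories.

A classical bifunction has exactly one rest point $\bar z=(\bar x,\bar p)$, where $\bar x$ minimizes $L(\cdot,0)$. Let $\mathcal H$ be the linearization of the system there. Along the linear flow, the derivative of the quadratic form $x\cdot p$ is positive definite, as in (2.3). Hence $\mathcal H$ has no eigenvalue on the imaginary axis. Moreover, $x\cdot p$ is positive definite on the unstable subspace and negative definite on the stable subspace. Each subspace therefore has dimension $n$. Let $\Lambda$ be the $n\times n$ matrix of $\mathcal H$ on the unstable subspace.

Throughout this section, $F$ is classical and satisfies one of the following conditions.

(A) $L=\frac12|v|^2+f(x)$, and every solution of $\ddot x=\nabla f(x)$ exists for all time.

(B) The eigenvalues of the Hessian of $L$ lie between two positive constants.

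Under (B) the vector field is globally Lipschitz. In either case the trajectories define a flow $\varphi^t$, $t\in\mathbb R$.

**THEOREM 3.** *Let $F$ be classical and satisfy* (A) *or* (B), *and let $\tau>0$. There is a one-to-one map $F'\mapsto\Lambda(F')$ from the set of all closed convex bifunctions with $E_{F'}^{(\tau)}=E_F^{(\tau)}$ into the real $n\times n$ matrices, such that*
$$e^{\tau\Lambda(F')}=e^{\tau\Lambda},\qquad \Lambda(F)=\Lambda .$$
*In particular, if the eigenvalues of $\Lambda$ are real and simple, as they always are when $n=1$, then the single time $\tau$ determines $F$.*

Four lemmas precede the proof. Define the *unstable* and *stable leaves* through $z$ by
$$W^u(z)=\{z'\mid Q(\varphi^tz,\varphi^tz')\ge0\text{ for all }t\},$$
$$W^s(z)=\{z'\mid Q(\varphi^tz,\varphi^tz')\le0\text{ for all }t\}.$$
By (2.3) it suffices to test integer multiples of $\tau$. The leaves thus depend only on $E_F^{(\tau)}$.

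**LEMMA 2.** *The leaves of each kind partition $\mathbb R^{2n}$. An unstable leaf is the graph of $\nabla U$, and a stable leaf is the graph of $-\nabla V$, where $U,V$ are convex $C^1$ functions on $\mathbb R^n$. Each unstable leaf meets each stable leaf in exactly one point. If $w\in W^u(\bar z)\cup W^s(\bar z)$, then $\bar z$ is in the closure of $\{\varphi^{j\tau}w\mid j\in\mathbb Z\}$.*

PROOF. Time reversal exchanges the two kinds of leaves, so we mainly consider unstable ones.

Under (A), the function $|x'(t)-x(t)|^2$ has derivative $2Q$ and is convex. Thus $z'\in W^u(z)$ if and only if $x'-x$ is bounded on $(-\infty,0]$. Under (B), the derivative (2.3) is comparable to $|z'(t)-z(t)|^2$. Hence $Q\ge0$ implies $z'-z\in L^2(-\infty,0)$. Conversely, this integrability makes $Q$ tend to zero along a sequence $t\to-\infty$, and then $Q\ge0$. In both cases we have an equivalence relation.

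Let $(x(t),p(t))=\varphi^tz$, and put
$$U_j(y)=E_F^{(j)}(x(-j),y)-E_F^{(j)}(x(-j),x(0)).$$
By Lemma 1 and the semigroup law,
$$p(0)\cdot(y-x(0))\le U_{j+1}(y)\le U_j(y).$$
So $U_j$ converges to a finite convex function $U$. Fix $y$, and take a trajectory on $[-j,0]$ from $x(-j)$ to $y$. Its final momentum $q_j$ belongs to $\partial U_j(y)$, so the sequence $q_j$ is bounded. The value of $Q$ between this trajectory and $\varphi^tz$ is zero at $t=-j$ and nonnegative afterwards. Any cluster point $q$ therefore satisfies $q\in\partial U(y)$ and $(y,q)\in W^u(z)$.

By (2.3), two distinct points of an unstable leaf have $Q>0$. Hence $W^u(z)$ is the graph of a selection of $\partial U$. This selection is locally bounded and has closed graph, so it is continuous. Thus $U$ is $C^1$.

Given an unstable leaf $W$ and a stable leaf with potential $V$, let $U$ be a potential of the leaf $\varphi^{-1}W$. The function $U(a)+E_F^{(1)}(a,b)+V(b)$ is cofinite and attains its minimum. At a minimizer, Lemma 1 gives
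$$\varphi^1(a,\nabla U(a))=(b,-\nabla V(b)).$$
This point lies on both leaves. Two such points would have $Q\equiv0$, contrary to (2.3).

Finally, let $w\in W^u(\bar z)$. For the pair $\bar z,\varphi^tw$, the expression (2.3) is integrable over $(-\infty,0)$. By strict convexity, it is bounded away from zero outside each neighborhood of the rest point. Hence $\varphi^tw\to\bar z$ along a sequence of times. By continuity of the flow, the same holds along the nearest multiples of $\tau$. ∎

A *rectangle* is a quadruple $z_1,z_2,z_3,z_4$ with
$$z_2\in W^u(z_1),\qquad z_4\in W^s(z_1),\qquad z_3\in W^s(z_2)\cap W^u(z_4).$$
Its *area* is the sum of the integrals of $p\cdot dx$ from each vertex to the next within their common leaf. By Lemma 2 these integrals are differences of potentials, so they do not depend on the paths.

The linear flow preserves the symplectic form, so the form vanishes on the stable and on the unstable subspace. We can therefore choose affine coordinates $(u,s)\in\mathbb R^n\times\mathbb R^n$, with origin $\bar z$, in which the unstable subspace is $s=0$, the stable subspace is $u=0$, and $p\cdot dx-u\cdot ds$ is exact. We use the norm $|z|=\max\{|u|,|s|\}$. Closed balls are denoted by $B(z,\rho)$, and $B_r=B(0,r)$.

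**LEMMA 3.** *There are $\gamma,C,r_0>0$ such that the following hold for $r\le r_0$.*

(a) *If $z\in B_r$, then $W^u(z)\cap B_{4r}$ is a graph over $|u|\le4r$, and $W^s(z)\cap B_{4r}$ is a graph over $|s|\le4r$. Their Lipschitz constants are at most $Cr^\gamma\le\frac14$.*

(b) *Consider a rectangle with $z_1,z_2,z_4\in B_r$. Put $\xi=u(z_2)-u(z_1)$, $\eta=s(z_4)-s(z_1)$ and $\ell=|\xi|+|\eta|$. Its sides can be taken to be Lipschitz curves, and*
$$|z_3-z_1-(\xi,\eta)|\le Cr^\gamma\ell,\qquad |\text{area}-\xi\cdot\eta|\le Cr^\gamma\ell^2 .\tag{3.1}$$

PROOF. Let $\mu$ be a Lipschitz constant for the vector field on $B_1$, and define $T$ by $e^{3\mu T}=1/r$. Take $z,z'\in B_{4r}$ on one unstable leaf, and put $\zeta=z'-z$. For small $r$, both backward trajectories stay in $B_1$ up to time $T$. Gronwall's inequality and variation of constants give
$$|\varphi^{-T}z'-\varphi^{-T}z|\le e^{\mu T}|\zeta|,\qquad |\varphi^{-T}z'-\varphi^{-T}z-e^{-T\mathcal H}\zeta|\le Cre^{2\mu T}|\zeta| .$$
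Since $Q(\varphi^{-T}z,\varphi^{-T}z')\ge0$, it follows that
$$Q(0,e^{-T\mathcal H}\zeta)\ge-C|\zeta|^2 .$$

On the other hand, $Q(0,(u,s))\le C|u|^2-c|s|^2$ for some $c>0$. The $u$-component of $e^{-T\mathcal H}\zeta$ has length at most $C|\zeta|$. Its $s$-component has length at least $ce^{\lambda T}|s(\zeta)|$, for some $\lambda>0$. Consequently
$$|s(\zeta)|\le Cr^\gamma|\zeta|,\qquad \gamma=\lambda/(3\mu).$$
This gives the Lipschitz bound in (a).

If the leaf meets $B_r$, the bound shows that $|s|<4r$ on its part in $B_{4r}$. This part is compact, and it projects injectively to the $u$-space. Within the open ball $|u|<4r$, the image is both closed and, by invariance of domain, open. So the image is the whole closed ball. Stable leaves are treated in the same way.

By (a) and the contraction principle, a stable and an unstable leaf which meet $B_r$ intersect within $B_{4r}$. Thus $z_3\in B_{4r}$ in (b). With $\varepsilon=Cr^\gamma$ and $z_i=(u_i,s_i)$, we have
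$$|s_2-s_1|\le\varepsilon|\xi|,\qquad |u_4-u_1|\le\varepsilon|\eta|,$$
$$|u_3-u_2|\le\varepsilon|s_3-s_2|,\qquad |s_3-s_4|\le\varepsilon|u_3-u_4| .$$
All four left sides are therefore $O(\varepsilon\ell)$, which gives the first estimate in (3.1).

Take the sides to be graphs over straight segments, each parameterized by $[0,1]$. In position and in velocity, they differ by $O(\varepsilon\ell)$ from the sides of the flat rectangle at $z_1$ spanned by $(\xi,0)$ and $(0,\eta)$. The integral of $u\cdot ds$ around the flat rectangle is $\xi\cdot\eta$. Integrals around closed curves are unchanged by translation, so the second estimate follows. ∎

Let $\mathcal Z$ be the group of locally bi-Lipschitz homeomorphisms $g$ of $\mathbb R^{2n}$ with these three properties:

(i) $g$ commutes with $\varphi^\tau$;

(ii) $gW^u(z)=W^u(gz)$ and $gW^s(z)=W^s(gz)$ for all $z$;

(iii) $g$ preserves the integral of $p\cdot dx$ around closed Lipschitz curves.

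Every $g\in\mathcal Z$ fixes $0$, since by (2.3) this is the only fixed point of $\varphi^\tau$. It carries each rectangle in Lemma 3(b) to a rectangle of equal area. Write
$$X(z,\rho)=B(z,\rho)\cap\big(W^u(z)\cup W^s(z)\big).$$

**LEMMA 4.** *For each $N\ge1$ there are $r_N,C_N>0$ with the following property. Suppose that $g\in\mathcal Z$, $r\le r_N$, and*
$$B(z,\rho)\subset B_r,\qquad gX(z,\rho)\subset B_r\cap B(gz,N\rho).$$
*Then there is a linear map $T(u,s)=(T_1u,T_2s)$ with $\|T_1^{\mathsf T}T_2-I\|\le C_Nr^\gamma$ and*
$$|gw-gz-T(w-z)|\le C_Nr^\gamma\rho\quad\text{for all }w\in X(z,\rho)\cup B(z,\rho/2).\tag{3.2}$$

PROOF. Implied constants here depend only on $F$ and $N$. For $|\xi|,|\eta|\le1$, take the rectangle with $z_1=z$ and $z_2,z_4\in X(z,\rho)$ whose coordinate increments are $\rho\xi$ and $\rho\eta$. Denote the increments of its image by $\rho\alpha(\xi)$ and $\rho\beta(\eta)$. Then $|\alpha|,|\beta|\le N$. Equality of the two areas and (3.1) yield
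$$\alpha(\xi)\cdot\beta(\eta)=\xi\cdot\eta+O(r^\gamma).\tag{3.3}$$

Let $P$ and $R$ be the matrices with columns $\alpha(e_i)$ and $\beta(e_i)$. They are bounded, and $R^{\mathsf T}P=I+O(r^\gamma)$. For small $r_N$ their inverses are bounded too. Put $T_1=(R^{\mathsf T})^{-1}$ and $T_2=(P^{\mathsf T})^{-1}$. Then $T_1^{\mathsf T}T_2=I+O(r^\gamma)$. Letting one argument in (3.3) run through the basis vectors, we get
$$\alpha(\xi)=T_1\xi+O(r^\gamma),\qquad \beta(\eta)=T_2\eta+O(r^\gamma).$$
The first estimate in (3.1), applied to both rectangles, now proves (3.2) for $w=z_3$.

Every point of $X(z,\rho)$ is such a vertex, with $\xi=0$ or $\eta=0$. If $w\in B(z,\rho/2)$, let $z_2\in W^u(z)\cap W^s(w)$. Then $z_2\in B_{4r}$, and by Lemma 3(a) the distance $\delta=|z_2-z|$ satisfies
$$\delta\le\tfrac12\rho+\tfrac14\big(\tfrac12\rho+\tfrac14\delta\big).$$
Hence $z_2\in X(z,\rho)$. The same holds for $z_4\in W^s(z)\cap W^u(w)$, so $w$ is also such a vertex. ∎

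**LEMMA 5.** *Every $g\in\mathcal Z$ is differentiable at $0$, and*
$$Dg(0)(u,s)=\big(Su,\ (S^{\mathsf T})^{-1}s\big)$$
*for an invertible matrix $S=S(g)$. The homomorphism $g\mapsto S(g)$ is injective.*

PROOF. Suppose that $|gw|\le N|w|$ on $X(0,\rho)$ and $N\rho\le r_N$. This holds for some $N$ and $\rho$, because $g$ is locally Lipschitz. Apply Lemma 4 at $z=0$ with radius $\rho_k=2^{-k}\rho$ and $r=N\rho_k$. Comparison on $B_{\rho_k/4}$ shows that consecutive linear maps differ by $O(\rho_k^\gamma)$. They converge, and their limit is the derivative $Dg(0)$, which has the stated form. Moreover,
$$|gw-Dg(0)w|\le C_N'\rho^{1+\gamma}\quad\text{on }X(0,\rho)\cup B_{\rho/2},\tag{3.4}$$
where $C'_N$ does not depend on $g$.

Now assume $Dg(0)=I$. Fix $r>0$, independently of $g$, so small that
$$2r\le r_2,\qquad C_2'r^\gamma\le\tfrac1{64},\qquad \varepsilon:=C_2r^\gamma\le\tfrac1{256}.$$
We claim that $|gw|\le2|w|$ on $X(0,r)$. Otherwise, since $Dg(0)=I$, there is a nonzero $w\in X(0,r)$ of least norm with $|gw|\ge2|w|$. By continuity, the hypothesis of (3.4) holds with $N=2$ and $\rho=|w|$. This gives $|gw-w|\le|w|/64$, a contradiction.

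Thus (3.4) holds with $N=2$ and $\rho=r$. The same reasoning applies to every power of $g$. Therefore
$$\omega(w):=\sup_{m\ge1}|g^mw-w|\le r/64\quad\text{on }B_{r/2}.\tag{3.5}$$

Fix $z\in B_{r/4}$. We show that, for $\rho\le r/4$,
$$\omega\le\rho/16\ \text{ on }B(z,\rho)\quad\Longrightarrow\quad\omega\le\rho/64\ \text{ on }B(z,\rho/4).\tag{3.6}$$
Under this hypothesis, Lemma 4 applies to $g^m$ with $N=2$. Its linear map $T$ satisfies $|(T-I)(w-z)|\le\rho/8+\varepsilon\rho$ on $B(z,\rho/2)$, so $\|T-I\|\le\frac12$.

If $w\in B(z,\rho/4)$, both $w$ and $g^mw$ lie in $B(z,\rho/2)$. Using (3.2) at these two points, we find
$$|g^{2m}w-w-(I+T)(g^mw-w)|\le2\varepsilon\rho .$$
Hence $\omega(w)\ge\frac32|g^mw-w|-2\varepsilon\rho$. Taking the supremum over $m$ gives $\omega(w)\le4\varepsilon\rho\le\rho/64$, which proves (3.6).

By (3.5), we can iterate (3.6) starting from $\rho=r/4$. We conclude that $\omega(z)=0$, so $g$ is the identity on $B_{r/4}$. By (i) and the last assertion of Lemma 2, it is the identity on $W^u(0)\cup W^s(0)$. Every leaf meets this set, so $g$ maps every leaf to itself. Each point is the only intersection of its two leaves. Thus $g$ is the identity. ∎

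PROOF OF THEOREM 3. Put $E=E_F^{(\tau)}$. Let $F'$ be closed and convex with $E_{F'}^{(\tau)}=E$. It is proper, since $E$ is finite. Write $A_\sigma=E_{F'}^{(\sigma)}$.

*Step 1: the competing semigroup defines a group of homeomorphisms.* For $0<\sigma<\tau$,
$$E=A_\sigma A_{\tau-\sigma}=A_{\tau-\sigma}A_\sigma .$$
Finiteness of $E$ shows first that $\operatorname{dom}A_\sigma=\mathbb R^n$ for all such $\sigma$, and then that $A_\sigma$ never equals $-\infty$. By (1.2),
$$A_{\sigma+\sigma'}^\#=A_{\sigma'}^\#A_\sigma^\#\qquad(\sigma+\sigma'\le\tau).$$
Since $E^\#$ is finite, $\operatorname{dom}A_\sigma^\#=\mathbb R^n$. A second application of (1.2) gives
$$\operatorname{cl}A_{\sigma+\sigma'}=(\operatorname{cl}A_{\sigma'})(\operatorname{cl}A_\sigma).$$
The infima in both products are attained. Adding the Fenchel inequalities for the two factors, we see from (2.4) that
$$\Gamma(A_{\sigma+\sigma'})=\Gamma(A_{\sigma'})\circ\Gamma(A_\sigma).\tag{3.7}$$
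More precisely, for a pair in the left side, the intermediate points $(y,q)$ are exactly those for which $y$ attains the primal infimum and $q$ attains the polar one.

Set $\psi^\sigma=\Gamma(A_\sigma)$. In either order, the relations $\psi^\sigma$ and $\psi^{\tau-\sigma}$ compose to the bijection $\varphi^\tau$. Each is therefore everywhere defined and onto. If $\psi^\sigma$ had two values at $z$, then $\varphi^\tau$ would have two values at a $\psi^{\tau-\sigma}$-preimage of $z$. The same argument applies to the inverses. So $\psi^\sigma$ is a bijection.

Its graph is homeomorphic to $\mathbb R^{2n}$, by Minty's parameterization of a subdifferential [8, Corollary 31.5.1]. Both projections of the graph are continuous bijections onto $\mathbb R^{2n}$. By invariance of domain, $\psi^\sigma$ is a homeomorphism. In view of (3.7), these maps extend to a group $\psi^t$, $t\in\mathbb R$, with $\psi^\tau=\varphi^\tau$.

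*Step 2: this group lies in $\mathcal Z$.* Property (i) is clear. For $0<\sigma<\tau$ and every integer $j$, monotonicity gives
$$Q(\varphi^{j\tau}z,\varphi^{j\tau}z')\le Q(\varphi^{j\tau}\psi^\sigma z,\varphi^{j\tau}\psi^\sigma z')\le Q(\varphi^{(j+1)\tau}z,\varphi^{(j+1)\tau}z').\tag{3.8}$$
This proves (ii).

For $w,w'$ in a compact set, (2.3) and positive definiteness of the Hessian imply
$$Q(\varphi^\tau w,\varphi^\tau w')-Q(w,w')\ge c|w-w'|^2$$
with $c>0$. Let $z,z'$ range over a compact set, and take $w=\psi^\sigma z$, $w'=\psi^\sigma z'$. By (3.8),
$$c|\psi^\sigma z-\psi^\sigma z'|^2\le Q(\varphi^{2\tau}z,\varphi^{2\tau}z')-Q(z,z')\le C|z-z'|^2 .$$
Thus $\psi^\sigma$ is locally Lipschitz. So is its inverse $\varphi^{-\tau}\psi^{\tau-\sigma}$.

Let $(a(\theta),c(\theta))$ be a closed Lipschitz curve, with image $(b(\theta),d(\theta))$ under $\psi^\sigma$. The subgradient inequalities show that $(\operatorname{cl}A_\sigma)(a,b)$ is Lipschitz in $\theta$, with derivative $d\cdot\dot b-c\cdot\dot a$ almost everywhere. Integration proves (iii).

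*Step 3: the matrix $\Lambda(F')$.* The matrices $S(\psi^t)$ form a one-parameter group. We check that it is measurable.

Fix $z$, and let $a,b$ be the $x$-components of $z$ and $\varphi^\tau z$. Choose a minimizing sequence of arcs $x_k$ for $A_\tau(a,b)$. For each $\sigma\in(0,\tau)$, the points $x_k(\sigma)$ form a minimizing sequence for
$$y\mapsto(\operatorname{cl}A_\sigma)(a,y)+(\operatorname{cl}A_{\tau-\sigma})(y,b).$$
By Step 1, this closed proper convex function has a unique minimizer, namely the $x$-component of $\psi^\sigma z$. Its level sets are therefore bounded, and $x_k(\sigma)$ converges to that point. Hence this component is measurable in $\sigma$.

On $W^u(0)$, which $\psi^\sigma$ preserves, a point depends continuously on its $x$-component. So $\psi^\sigma z$ is measurable in $\sigma$ for $z\in W^u(0)$. The matrix $S(\psi^\sigma)$ is a limit of difference quotients along this leaf, and it is measurable too.

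A measurable one-parameter group of real matrices has the form
$$S(\psi^t)=e^{t\Lambda(F')}$$
for a unique real matrix $\Lambda(F')$. Clearly $e^{\tau\Lambda(F')}=e^{\tau\Lambda}$ and $\Lambda(F)=\Lambda$.

*Step 4: Theorem 1 applies to $F'$.* We have $\mathbb R^n=\operatorname{dom}E\subset\operatorname{cl}\operatorname{dom}F'$, so $\operatorname{dom}F'=\mathbb R^n$. Suppose that $\operatorname{dom}G'$ lies in a hyperplane $p\cdot e=\kappa$, where $|e|=1$. Then
$$L'(x,v+\lambda e)=L'(x,v)+\kappa\lambda\quad\text{for all }\lambda\in\mathbb R.$$
Fix $\lambda$ and an arc of finite cost from $a$ to $b$ on $[0,\tau]$. By interpolating at the vertices of a large simplex, as in [10, (2.26)], choose an affine map $k$ such that $L'(y,k(y))$ is bounded above for $|y-b|\le|\lambda|+1$.

On $[\tau-\varepsilon,\tau]$, replace the arc by its continuation according to $\dot y=k(y)+\lambda e/\varepsilon$. For small $\varepsilon$, the new piece costs at most $\kappa\lambda+C\varepsilon$. As $\varepsilon\downarrow0$, its endpoint tends to $b+\lambda e$, and the cost of the discarded piece tends to zero. Since $E$ is continuous, we obtain
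$$E(a,b+\lambda e)\le E(a,b)+\kappa\lambda\quad\text{for all }\lambda .$$
This contradicts the cofiniteness of $E$. So $\operatorname{dom}G'$ has interior points.

*Step 5: injectivity.* Suppose that $\Lambda(F')=\Lambda(F'')$. By Lemma 5, the two groups $\psi^t$ coincide. Thus, for $\sigma\le\tau$, the functions $\operatorname{cl}E_{F'}^{(\sigma)}$ and $\operatorname{cl}E_{F''}^{(\sigma)}$ have the same subdifferential. They differ by a constant [8, Theorem 24.9].

Every $\psi^t$ fixes the rest point. By the remark after (3.7), the number $(\operatorname{cl}A_\sigma)(\bar x,\bar x)$ is therefore additive in $\sigma$. For $\sigma=\tau/m$ it equals $E(\bar x,\bar x)/m$, for either generator. The constant consequently vanishes at these times, and Theorem 1 gives $F'=F''$.

Finally, suppose that $\Lambda$ has real simple eigenvalues. Then so does $e^{\tau\Lambda}$. The real matrix $\Lambda(F')$ commutes with it and is thus diagonal in the same real basis. Comparison of the diagonal entries gives $\Lambda(F')=\Lambda$, whence $F'=F$. ∎

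## 4. The threshold.

Theorems 2 and 3 combine to give the main result. The integral test in part (c) is the one associated with Keller [3] and Osserman [6].

**THEOREM 4.** *Let $F$ have the graph function $\frac12|v|^2+f(x)$, where $f\in C^3(\mathbb R^n)$ has positive definite Hessian and $f(x)/|x|\to\infty$ as $|x|\to\infty$. Consider two properties.*

(I) *Every single time $\tau>0$ determines $F$ among all closed convex bifunctions.*

(II) *For every $\tau>0$, there is an infinite-dimensional convex family of classical, hence regular, bifunctions $F'$ with $E_{F'}^{(\sigma)}=E_F^{(\sigma)}$ for all $\sigma\ge\tau$.*

*Then the following statements hold.*

(a) *If $f(x)=O(|x|^2\log^2|x|)$ at infinity, and the Hessian of $f$ at its minimum has simple eigenvalues, then* (I) *holds.*

(b) *If $f(x)\ge c|x|^2\log^\alpha|x|$ for large $|x|$, where $c>0$ and $\alpha>2$, then* (II) *holds.*

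(c) *If $n=1$, then* (I) *holds when*
$$\int^{+\infty}\frac{dx}{\sqrt{f(x)}}=\int_{-\infty}\frac{dx}{\sqrt{f(x)}}=\infty,\tag{4.1}$$
*and* (II) *holds in every other case.*

PROOF. The bifunction is classical, and $\frac12|\dot x|^2-f(x)$ is constant along each trajectory. In case (a), this gives $|\dot x|\le C|x|\log|x|$ for large $|x|$. Hence $x$, and with it $\dot x$, stays bounded on bounded time intervals. Under (4.1) the same conclusion follows from $|\dot x|\le C\sqrt{f(x)}$ for large $|x|$. In both cases (A) holds. The eigenvalues of $\Lambda$ are the positive square roots of those of $\nabla^2f(\bar x)$, so Theorem 3 gives (I).

For (b), put $r(t)=|x(t)|$. When $r$ is large, convexity of $f$ yields
$$\ddot r\ge\frac{x\cdot\nabla f(x)}{r}\ge\frac{f(x)-f(0)}r\ge\frac c2\,r\log^\alpha r .$$
Let $\Phi$ be a primitive of the last expression. For the remaining case of (c), we may assume that the integral at $+\infty$ converges. There we put $r(t)=x(t)$ and $\Phi=f$.

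In either situation, there is an $R$ such that $\ddot r\ge\Phi'(r)>0$ whenever $r\ge R$. On $[R,\infty)$ the function $\Phi$ is positive and convex, $\Phi'\to\infty$, and $\Phi^{-1/2}$ is integrable.

Suppose that a trajectory has $\dot r=0$ and $r=r_*>R$ at some instant. Then $r$ increases in both directions of time from that instant, and
$$\dot r^2\ge2\big(\Phi(r)-\Phi(r_*)\big).$$
Its lifetime is therefore at most
$$\Theta(r_*)=\sqrt2\int_0^\infty\frac{dy}{\sqrt{\Phi(r_*+y)-\Phi(r_*)}}<\infty .$$
By convexity, the integrand decreases as $r_*$ increases. It tends to zero because $\Phi'\to\infty$. Hence $\Theta(r_*)\downarrow0$ as $r_*\to\infty$.

Given $\tau$, choose $r_*>R$ with $\Theta(r_*)<\tau$, and a point $x_0$ at which $r>r_*$. The trajectory with initial data $(x_0,0)$ has $\dot r(0)=0$ and $\ddot r(0)>0$. Every trajectory with nearby initial data thus has a zero of $\dot r$ at which $r>r_*$. Its lifetime is less than $\tau$. Theorem 2, applied to a small neighborhood $\Omega$ of $(x_0,0)$, proves (II). ∎

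Two examples show that persistence of trajectories alone does not give (I).

*Repeated eigenvalues.* Let $n=2$, let $f$ be radial, and let $J$ be the rotation through a right angle. For $m\in\mathbb Z$, put
$$L_m(x,v)=\tfrac12\big|v-(2\pi m/\tau)Jx\big|^2+f(x).$$
The substitution $x(t)=e^{2\pi mtJ/\tau}y(t)$ preserves the endpoints and turns the problem for $L_m$ into the problem for $L_0$. These distinct classical bifunctions therefore have the same $E^{(\tau)}$. The eigenvalue condition in (a) cannot be omitted.

*Degenerate Hessian.* Let $n=1$ and $|\varepsilon|<(\tau/2\pi)^2$, and put
$$L_\varepsilon(x,v)=x+g_\varepsilon(v),\qquad g_\varepsilon^*(p)=\tfrac12p^2+\varepsilon\sin(2\pi p/\tau).$$
These Lagrangians are smooth and regular, though not classical, and all their trajectories persist. The dual arcs of finite cost satisfy $\dot p=1$. Hence $E_G^{(\tau)}(c,d)$ equals $\int_0^\tau g^*_\varepsilon(c+t)\,dt$ when $d=c+\tau$, and $+\infty$ otherwise. This does not depend on $\varepsilon$. By (1.1), neither does $E_F^{(\tau)}$.

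Apart from ensuring persistence, conditions (A) and (B) were used only to show that the leaves partition phase space. We do not know whether Theorem 3 holds for every classical bifunction whose trajectories persist.
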